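# Planning Response-Only Interventions: A Tight Exponent 2/3 for Deterministic Strategies on Undirected Essential Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are expensive, and often only their outcome can be measured. Wang, Wu, Huang and Zhou showed that $p$ single-variable interventions identify the effects of $p$ variables on a response, even if nothing else is observed under intervention. We ask how close an efficient method can come to the smallest deterministic worst-case budget for a given essential graph. We keep their assumptions: no latent variables, faithfulness, interventional-faithfulness and exact distributions. Unless NP has quasi-polynomial-time algorithms, no deterministic quasi-polynomial-time planner comes within a factor $(\log p)^{2/3-\varepsilon}$ of this budget. This holds already for undirected essential graphs. On that class the exponent is tight, since we give a quasi-polynomial-time planner with ratio $O((\log p)^{2/3})$. Without any complexity assumption, the construction also gives graphs on which randomization saves a factor $\Omega((\log p)^{2/3}/\log\log p)$.

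## 1. Introduction

Anyone who wants to change an outcome needs to know how each available variable affects it. Observational data usually determines only a Markov equivalence class of causal graphs, so experiments are needed. Their budget often has to be fixed in advance, and should suffice whichever graph is true.

Wang et al. (2020) studied experiments that record only the response $Y$. Their method, ACI, reads a back-door set off the interventional distribution of $Y$. It needs at most $p$ interventions, and fewer on average for random line and complete skeletons. On a particular graph it can be far from optimal. For $X_1\to\cdots\to X_p\to Y$ it uses $p$ interventions, whereas binary search needs $\lceil\log(p+1)\rceil$.

How much can a better rule for selecting interventions achieve? We compare with $\mathrm{OPT}$, the least worst-case cost of a deterministic adaptive strategy for the given essential graph. Under the assumptions of Wang et al. (2020), we make two contributions.

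1. **A lower bound.** A deterministic quasi-polynomial-time planner cannot guarantee cost $(\log p)^{2/3-\varepsilon}\,\mathrm{OPT}$ unless NP has quasi-polynomial-time algorithms. Every constant factor is NP-hard (Theorem 2). Unconditionally, OPT can exceed the expected cost of a randomized strategy by a factor $\Omega((\log p)^{2/3}/\log\log p)$ (Theorem 3).
2. **A planner with the same exponent.** On undirected essential graphs, which include all our hard instances, cost $O((\log p)^{2/3})\,\mathrm{OPT}$ is attainable in quasi-polynomial time (Theorem 1).

Sections 2 and 3 give the background and the model. Section 4 develops a graph decomposition and the planner. Section 5 proves the theorems, and Section 6 concludes. The lower bound, in Section 5.2, can be read directly after Section 4.1.

## 2. Related Works

The closest works are Wang et al. (2020) and its extension to latent variables (Wang & Zhou, 2021). We know of no published inapproximability result for their model.

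Much more is known when all variables are observed (He & Geng, 2008; Hauser & Bühlmann, 2014; Squires et al., 2020). Choo et al. (2022) orient a DAG on $n$ vertices using $O(\log n)$ times the number of interventions needed to verify it. Choo & Shiragur (2023) treat subsets of edges, and Konobeev et al. (2023) search for the parents of a reward variable. These methods rely on observing variables other than the response. Lindgren et al. (2018) prove NP-hardness for non-adaptive designs with costs.

Our problem is also related to generalized binary search. Weighted trees admit a quasi-polynomial-time approximation scheme (Dereniowski et al., 2017), in contrast with Theorem 2. From that literature we borrow phases that shrink the search space by a large factor. Covering problems have been used before to show hardness of decision trees (Laber & Nogueira, 2004), and recursive constructions to show polylogarithmic hardness (Halperin & Krauthgamer, 2003). The hypergraph product below is standard. The exchange in Lemma 6 is a covered-edge reversal (Chickering, 1995), used as in Choo et al. (2022).

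## 3. Preliminary

Let $V=\{X_1,\dots,X_p,Y\}$. The essential graph $H$ is undirected and connected, hence chordal. The true DAG is an acyclic orientation of $H$ without v-structures. There are no latent variables, the observational distribution is faithful, and distributions are known exactly. An *ancestor* always means an ancestor of $Y$, including $Y$ itself. Logarithms are to base 2.

We use two standard facts (Blair & Peyton, 1993). A chordal graph has at most as many maximal cliques as vertices. Also, any clique can be extended to an ordering of all vertices in which the earlier neighbors of each vertex form a clique.

The following notions are from Wang et al. (2020).

**Definition 1.** A *minimal parental back-door admissible set* (MPS) for $(X_i,Y)$ is a back-door admissible set of parents of $X_i$, none of which is independent of $Y$ given $X_i$ and the others.

**Assumption 1 (Interventional-faithfulness).** Intervening on an ancestor changes the distribution of $Y$. If its MPS differs in two equivalent DAGs, so does its effect on $Y$.

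A *query* is a hard intervention on one $X_i$, with only $Y$ observed. A *strategy* queries adaptively until the effects of all $X_i$ on $Y$ are determined. $\mathrm{OPT}(H)$ is the least worst-case number of queries of a deterministic strategy.

A *planner* is a deterministic algorithm that receives $(H,Y)$ and executes a strategy. After each query it is told whether the variable is an ancestor and, if so, its MPS. Extracting this information from data, as ACI does, is not counted in its running time. It has *ratio* $\alpha$ if it always uses at most $\alpha\,\mathrm{OPT}(H)$ queries. QP denotes deterministic time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

For a hypergraph, $\tau$ is the least size of a vertex set meeting every edge, and $\tau^*\le\tau$ is its linear programming relaxation.

**Fact 1** (Dinur et al., 2005). For every $k\ge3$ and $\delta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $n$ vertices with $\tau\le(\frac1{k-1}+\delta)n$ from those with $\tau\ge(1-\delta)n$.

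## 4. The Proposed Approach

We first describe exactly what a query reveals. We then explain how to combine answers and how to choose queries.

### 4.1. Graph Decomposition

Add a dummy vertex $o$ whose only edge is $Y\to o$, and put $V^+=V\cup\{o\}$. The *boundary* $\partial A$ of a set $A$ consists of its neighbors outside $A$.

**Definition 2.** A *region* is a connected set $A\ni o$ whose boundary is a clique. A *step* from $A$ removes a vertex $x\in A\setminus\{o\}$ adjacent to all of $\partial A$, and passes to the component $A'$ of $o$ in $A-x$. A *run* is a sequence of steps. It is *full* if it leads from $V^+$ to $\{o\}$.

A region is determined by its boundary. In a step, $x\in\partial A'\subseteq\partial A\cup\{x\}$, so $A'$ is again a region. A vertex that leaves the boundary never returns.

**Lemma 1.** *The ancestors of any DAG in the class, in causal order, are the steps $x_1,\dots,x_k=Y$ of a full run $A_0,\dots,A_k$. Every full run arises in this way. For $i<k$, the MPS of $x_i$ is $\partial A_i\setminus\{x_i\}$.*

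*Proof.* Suppose all edges between $\partial A$ and $A\ne\{o\}$ point into $A$, as is true for $V^+$. The DAG on $A$ is connected and has no v-structure, so it has a unique source $x$, which reaches all of $A$. If $u\in\partial A$ has a child $y\ne x$ in $A$, then a parent of $y$ in $A$ is adjacent to $u$, and is an earlier child of $u$. Hence $\mathrm{Pa}(x)=\partial A$, and $x$ is a step. No edge leaves a component of $A-x$, so the components without $o$ contain no ancestor. Induction proves the first claim.

Conversely, given a full run, order its steps first. Each discarded component has a clique of steps as its boundary. Order the component after that clique so that earlier neighbors form cliques. This gives a DAG in the class with the given run.

Put $M=\partial A_i\setminus\{x_i\}\subseteq\mathrm{Pa}(x_i)$. Each $u\in M$ is the only parent of $x_i$ on the path $x_i\leftarrow u\to x_{i+1}\to\cdots\to Y$. So $u$ belongs to every admissible set of parents and is conditionally dependent on $Y$. Every path from outside $A_i$ to $Y$ enters $A_i$ by an edge directed out of $\partial A_i$. Thus $M$ is admissible, and any further parent is conditionally independent of $Y$. ∎

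Define the *answer* to $x_i$ to be $A_i$, and the answer to a non-ancestor to be $\bot$. By the back-door formula, the answer and the observational distribution determine $P(Y\mid do(x))$. By Assumption 1, different answers give different effects. Therefore **a query reveals exactly its answer, and identifying all effects means identifying the run.**

Assumption 1 can be met on every $H$. Take a Gaussian with precision matrix $I-\Theta$, where $\Theta$ is small, generic and supported on the edges. The coefficient of $x$ in the regression of $Y$ on $\partial A$ is the sum of the weights of all walks from $x$ to $Y$ that stay in $A$ after leaving $x$. Different regions give different nonzero power series.

For $z\in V\setminus\{Y\}$, let $R(z)$ be the component of $o$ after deleting $z$ and its neighbors. We call these at most $p$ sets *landmarks*.

**Lemma 2.**

*(a) For regions $A\supseteq A'$ there is a run from $A$ to $A'$.*

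*(b) If $z\ne Y$ is a step of a full run, the first subsequent region whose boundary omits $z$ is $R(z)$.*

*Proof.* (a) If $A\neq A'$, it suffices to find a step in $A\setminus A'$. If $\partial A\subseteq\partial A'$, take a vertex of $A\cap\partial A'$. Otherwise pick $u\in\partial A\setminus\partial A'$. Some $x\in A$ is adjacent to all of $\partial A$, by the argument of Lemma 1 applied to an ordering that starts with $\partial A$. Being adjacent to $u$, it is not in $A'$.

(b) That region contains neither $z$ nor a neighbor of $z$. Its boundary lies in a clique containing $z$, so it is the whole component $R(z)$. ∎

### 4.2. Structure Inference

For a region $A\notin\{V^+,\{o\}\}$, let $\pi(A)$ be the largest $R(z)$ with $z\in\partial A$. By Lemma 2, in every full run through $A$, this is the first later region whose boundary does not contain $\partial A$. In particular $\partial A\cup\partial\pi(A)$ is a clique. We say that $A$ *forces* $A,\pi(A),\pi^2(A),\dots$

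Considering a run through $A\supsetneq A'$ gives
$$\partial A\subseteq\partial A'\ \Rightarrow\ A'\supsetneq\pi(A),\qquad \partial A\not\subseteq\partial A'\ \Rightarrow\ A'\subseteq\pi(A).\tag{1}$$
In the first case $\pi(A')\supseteq\pi(A)$, and iteration shows that $A'$ forces $\pi(A)$. Applying this to the last region forced by $A$ that contains $A'$ gives
$$A\supseteq A'\supseteq E\ \text{ and }\ A\text{ forces }E\quad\Rightarrow\quad A'\text{ forces }E.\tag{2}$$

The *known* regions are $V^+$, $\{o\}$, the answers received, and everything those answers force. Two consecutive known regions form an *interval* $[A,A']$. By (1), $\partial A\cup\partial A'$ is a clique, and every region $E$ strictly inside the interval has $\partial A\subseteq\partial E$. Put
$$S=\partial A'\setminus\partial A,\qquad \Gamma=\{z\in A\setminus(A'\cup\partial A'):\ z\text{ is adjacent to all of }\partial A\cup\partial A'\}.$$
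Call such an $E$ *top* if $\pi(E)\subseteq A'$. By (1), a top region has $\pi(E)=A'$ or $\partial E\subseteq\partial A'$. In both cases $\partial E\cup\partial A'$ is a clique, so
$$\emptyset\ne\partial E\setminus\partial A\subseteq S\cup\Gamma.\tag{3}$$
If $|S|=1$, this set lies in $\Gamma$, since otherwise $\partial E\supseteq\partial A'$ and $E\subseteq A'$.

The planner keeps a set of *candidates*, initially all landmarks that are not known. A region stops being a candidate when it becomes known. A candidate $E$ is deleted if it is incomparable with a known region, or if the answer to some $x\in\partial E$ is $\bot$ or does not contain $E$. Deleting $E$ also deletes all candidates that force it. No region of the true run is deleted.

Under $\pi$, the candidates of an interval form *trees* whose roots are the top candidates. To *sweep* an interval, query $\Gamma$, and also $S$ if $|S|\ge2$. Then delete those of its top candidates that have not become known.

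**Lemma 3.**

*(a) A sweep reveals every top region of the true run. If the interval has no candidates, it determines the run on that interval.*

*(b) Once the roots of two trees of an interval are both known, no subinterval contains candidates from both. In particular, after a sweep the candidates of each subinterval come from one tree.*

*Proof.* (a) A region $E$ of the true run inside the interval is the answer to a vertex of $\partial E\setminus\partial A$, so (3) applies. If there are no candidates, every such region is top, because $\pi(E)$ is a landmark of the true run.

(b) Let the roots be $E_1\supsetneq E_2$. A subinterval meeting the first tree lies before $E_1$. If it contained $Z$ from the second tree, then $Z\supseteq E_1\supseteq E_2$. By (2), $E_1$ would force $E_2$, which is impossible for distinct top regions. ∎

### 4.3. Intervention Variable Selection

For regions $A\supseteq A'$, let $\mathrm{opt}[A,A']$ be the optimal worst-case cost of identifying a run from $A$ to $A'$. Define $S$ and $\Gamma$ as above whenever $A\ne A'$ and $\partial A\cup\partial A'$ is a clique. Call such a pair *narrow* if $|S|=1$.

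**Lemma 4.**

*(a) If $A\supseteq A'\supseteq A''$, then $\mathrm{opt}[A,A'']\ge\mathrm{opt}[A,A']+\mathrm{opt}[A',A'']$.*

*(b) $\mathrm{opt}[A,A']\ge\max(|S|-1,|\Gamma|)$. Thus a sweep costs at most $3\,\mathrm{opt}[A,A']$.*

*(c) Let $[A,A']$ be narrow. Let $\mathcal E\ne\emptyset$ be a family of landmarks strictly inside it, each with $\partial E\setminus\partial A\subseteq\Gamma$. Writing $\tau^*(\mathcal E)$ for the fractional cover number of these sets,*
$$\mathrm{opt}[A,A']\ge\min_{E\in\mathcal E}\mathrm{opt}[A,E]+\tau^*(\mathcal E)-1.$$

*Proof.* (a) Use independent optimal adversaries on $A\setminus A'$ and $A'\setminus A''$.

(b) Every ordering of $S$ is a run. Placing each queried vertex first among those remaining forces $|S|-1$ queries. Any $z\in\Gamma$ can be inserted just before the last vertex of such a run without changing any other answer. So on such a run all of $\Gamma$ must be queried.

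(c) Let $S=\{s\}$. Any run from $A$ to $E\in\mathcal E$ extends to $A'$ by the step $s$. For $x\in A\setminus\{s\}$, let $g(x)$ be the vertex before $s$ on a fixed shortest path from $x$ to $s$ in $A$. If $x\notin E$, this path meets $\partial E\setminus\partial A$, which consists of neighbors of $s$. Hence $g(x)\in\partial E\setminus\partial A$.

The adversary answers $A'$ to $s$. It answers $\bot$ to other queries as long as their $g$-values, including the current one, miss some set $\partial E\setminus\partial A$. Meanwhile both the one-step run and a run through $E$ remain possible. This lasts for at least $\tau^*(\mathcal E)-1$ queries. Then it picks an $E$ missed by all previous queries. Nothing in $A\setminus E$ has been queried, so it continues optimally on $[A,E]$. ∎

These inequalities give a computable lower bound. Set $B=\max(2,\lceil(\log p)^{1/3}\rceil)$. Let $\mathcal F$ consist of the regions whose boundary is obtained from that of a landmark by removing at most $B$ vertices. Define $\mathrm{val}[A,A']$ recursively as the maximum of $0$ and the following quantities, over $A_1\in\mathcal F$ and regions $A_2$ with $A\supseteq A_1\supsetneq A_2\supseteq A'$:

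- **(V1)** $\mathrm{val}[A_1,E]+|\partial A_2\setminus\partial E|-1$, for a landmark $E$ with $A_1\supseteq E\supsetneq A_2$ and $\partial E\subseteq\partial A_2$;
- **(V2)** $\min_{E\in\mathcal E}\mathrm{val}[A_1,E]+\tau^*(\mathcal E)-1$, for $[A_1,A_2]$ narrow and $\mathcal E$ as in Lemma 4(c).

By Lemma 4, $\mathrm{val}\le\mathrm{opt}$. By definition, val cannot increase on passing to a subinterval. For a landmark $E\subseteq A$, we have $\mathrm{val}[A,E]=\mathrm{val}[A_1,E]$ for some $A_1\in\mathcal F$ between them. So the inequality given by (V1) also holds with $A$ in place of $A_1$.

**Lemma 5.** *In time $p^{O(B^2)}$ one can compute val, test whether an interval has $\mathrm{opt}<B$, and, if so, find an optimal strategy for it.*

*Proof.* There are $p^{O(B)}$ pairs $(A_1,E)$. In (V2), $A_2=R(z)$ for any $z\in\Gamma$, and it suffices to try the families defined by a threshold on $\mathrm{val}[A_1,E]$.

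In (V1), we claim that an $A_2$ with largest boundary is either $A'$ or has as boundary a maximal clique minus one vertex. Otherwise take a step $s\in A_2\setminus A'$ and a vertex $z$ extending the clique $\partial A_2\cup\{s\}$. Remove whichever of $s,z$ is farther from $A'$ within $A_2$, breaking ties arbitrarily. The other stays in the region, so the boundary grows, a contradiction. Hence dynamic programming computes val.

For the test, generate the regions of the interval by steps from $A$. If one strictly inside has $|\partial E\setminus\partial A|>B$, then $\mathrm{opt}\ge B$ by Lemma 4. Otherwise there are $p^{O(B)}$ regions. Runs consistent with given answers can then be counted as paths in the acyclic graph of steps, and we search the game tree to depth $B$. ∎

The planner starts with Phase$([V^+,\{o\}])$ and updates known regions and candidates after each query. An interval is *finished* once it has been solved exactly, or swept while it had no candidates.

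> **Algorithm 1: Phase$(I)$**
>
> 1. Let $n_0$ be the number of candidates in $I$, and unmark them all. Put $v=\min(\mathrm{val}\,I,\,B2^B)$ and $h=\max(1,v/B)$.
> 2. Perform $3B$ rounds. In each, treat every unfinished subinterval $J$ present at the start of the round. If $\mathrm{opt}\,J<B$, solve it exactly. Otherwise, if $\mathrm{val}\,J\ge v-h$, run Shrink$(J)$.
> 3. Sweep every unfinished subinterval. Run Phase on each resulting unfinished interval.

> **Algorithm 2: Shrink$(J)$**
>
> Let $n$ be the number of unmarked candidates in $J$. Call a subinterval *heavy* if it has more than $3n/4$ of them. Stop as soon as none is heavy.
>
> **Stage 1.** If some unmarked candidate has more than $n/2$ candidates in its subtree, take the deepest such $E$. Until $E$ is known or deleted, query a vertex of $\partial E\setminus\partial A$, where $[A,A']$ is the interval containing $E$.
>
> **Stage 2.** Fix the unmarked trees of the heavy interval. Such a tree is *pending* while its root is an unmarked candidate in the current heavy interval $[A,A']$. Repeatedly apply the first applicable rule.
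>
> - (i) If a pending tree has at most $n_0/2^B$ candidates, or its root $E$ has $\mathrm{val}[A,E]<v-h$, mark all its candidates.
> - (ii) If $|S|\ge2$ and some pending root has $\pi(E)=A'$, query a new vertex of $S$.
> - (iii) Query the $x\in A$ that maximizes the total size of the pending trees whose root has $x$ in its boundary.

Rule (ii) is always executable. A previously queried vertex of $S$ must have answer $A'$, and only one vertex has that answer.

## 5. Theoretical Guarantee

We first bound the cost of the planner, and then show that its exponent cannot be lowered.

### 5.1. Intervention Cost Analysis

Each stage of Shrink follows one interval: the one containing $E$, or the heavy one. Call a query an *advance* if the stage continues and the left end $A$ of this interval changes.

**Lemma 6.** *Apart from the last advance of each stage, there are at most $2\,\mathrm{OPT}+1$ advances in the whole execution.*

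*Proof.* Call a region $A_{i-1}$ of the true run *expanding* if $\partial A_{i-1}\subseteq\partial A_i$. If also $x_i\ne Y$, we may take the step $x_{i+1}$ first, followed by $x_i$ if it is still in the region. This reaches $A_{i+1}$ and changes only the answers to $x_i$ and $x_{i+1}$. Every strategy must therefore query one of these two vertices. So at most $2\,\mathrm{OPT}+1$ regions are expanding.

An advance produces a newly known left end $A$. If the stage has another advance, then some region of the true run lies strictly inside an interval $[A,A']$. Its boundary contains $\partial A$, so $A$ is expanding. ∎

**Lemma 7.** *Apart from the advances counted in Lemma 6, Shrink$(J)$ makes $O(\mathrm{opt}(J)/B)$ queries.*

*Proof.* Put $\lambda=\mathrm{opt}(J)/B\ge1$. If $h>1$, then $\mathrm{opt}\,J\ge v-h\ge v/2$. So $h\le2\lambda$ in all cases.

In Stage 1, every query but the last is an advance. If a heavy interval remains, each of its unmarked trees has at most $n/2$ candidates. During Stage 2, Lemma 3(b) shows that at most one of these trees with a known root meets the heavy interval. Hence the pending trees always hold more than $n/4$ candidates.

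A query of type (ii) that neither advances nor ends the stage either has answer $A'$ or moves the right end. After the right end moves, rule (ii) never applies again, since every pending root has $\pi(E)$ contained in the old $A'$. So there are at most two such queries.

When rule (iii) applies, we claim that the sets $\partial E\setminus\partial A$ of the pending roots have $\tau^*\le4\lambda$. If $v=B2^B$, there are fewer than $2^B=h$ pending trees, and the claim follows. Otherwise $\mathrm{val}[A,A']\le v$, while $\mathrm{val}[A,E]\ge v-h$ for each pending root. There are three cases.

- *$|S|\ge2$.* Every pending root has $\partial E\subseteq\partial A'$. By (V1), each set misses at most $h+1$ vertices of $S$. Any $\min(|S|,\lfloor h\rfloor+2)$ vertices of $S$ meet them all.
- *$|S|=1$ and $A\in\mathcal F$.* By (V2), $\tau^*\le h+1$.
- *$|S|=1$ and $A\notin\mathcal F$.* Each set has more than $B$ vertices, all in $\Gamma$. By Lemma 4(b), $\tau^*\le|\Gamma|/B\le\lambda$.

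Averaging over a fractional cover, the chosen $x$ lies in the root boundaries of pending trees with at least $n/(16\lambda)$ candidates in total. Each of these roots is then deleted, known, or located after the answer to $x$. Unless the query is an advance or ends the stage, all these trees stop being pending. This happens at most $16\lambda$ times. ∎

**Theorem 1.** *Under Assumption 1, on undirected essential graphs, the planner identifies all causal effects on $Y$ with $O((\log p)^{2/3})\,\mathrm{OPT}$ queries, in time $p^{O((\log p)^{2/3})}$.*

*Proof.* Exactly solved intervals are disjoint, so they cost at most OPT in total. Set these queries and those of Lemma 6 aside. By Lemmas 4 and 7, each round of Phase$(I)$ costs $O(\mathrm{opt}(I)/B)$, and the sweeps cost at most $3\,\mathrm{opt}\,I$. Thus each level of the recursion costs $O(\mathrm{OPT})$.

We claim that every interval passed to the next level has
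$$\text{at most }n_0/2^B\text{ candidates},\qquad\text{or}\qquad\mathrm{val}<v-h.\tag{4}$$
Since $(3/4)^3<1/2$, after the rounds each unfinished subinterval has $\mathrm{val}<v-h$ or at most $n_0/2^B$ unmarked candidates. After the sweep, the candidates of an interval come from one tree. That tree is entirely unmarked or lies within a tree that was marked. If it is unmarked, or was marked for its size, (4) follows. Otherwise it was marked because $\mathrm{val}[A,E]<v-h$. Its root $E$ is now known and the interval lies within $[A,E]$, so (4) follows again.

Neither $n_0$ nor $v$ increases along the recursion. The first alternative in (4) occurs at most $B^2+1$ times before no candidate remains. The second lowers $v\le B2^B$ by more than $\max(1,v/B)$, so it occurs $O(B^2)$ times. By Lemma 3(a), the run is determined after $O(B^2)$ levels. Lemma 5 gives the running time. ∎

### 5.2. The Lower Bound

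The hard graph repeats a covering problem at many levels. At each level, the adversary can split the remaining task into a large part and a small part whose scales add up to the current scale. Without a small cover, a strategy pays a substantial fraction of that scale at every level. With one, it pays the full scale essentially once.

**Construction.** The product of two hypergraphs on $U_1$ and $U_2$ has vertex set $U_1\times U_2$. Its edges are the sets $\bigcup_{u\in e}\{u\}\times e_u$, where $e$ is an edge of the first and each $e_u$ is an edge of the second. The number $\tau$ is multiplicative. Indeed, a set covers the product exactly when the rows in which it covers the second hypergraph form a cover of the first.

Fix an integer $r\ge16$ and a $K$-uniform hypergraph on $U$, with $K\ge2$, $n$ vertices, $m\geq1$ edges and cover number $\tau$. Put $q=n^2$. In $U\times U$, call the sets $\{u\}\times e$, for $e$ an edge, *short*. Call the edges of the product of the hypergraph with itself *long*. Meeting all long sets takes $\tau^2$ vertices. For each long $f$, fix a short $f^-\subsetneq f$. For short $f$, put $f^-=\emptyset$.

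Define a graph $H_d$ with root $s$. If $d<r^2$, it is the single vertex $s$. Otherwise put $d''=\lceil d/r\rceil$ and $d'=d-d''$, and proceed as follows.

1. Join $s$ to $d$ disjoint cliques, each a copy of $U\times U$. Their union is the *gate*.
2. For every short or long set $f$ in each clique, add a new graph $C_f$. It is a copy of $H_{d'}$ if $f$ is short, and of $H_{d''}$ if $f$ is long.
3. Join the root $s_f$ of $C_f$ to all of $f$. Join every vertex of $C_f$ to all of $f^-$.

The instance is $H=H_D$ with $D=2^r$ and root $Y$. It is chordal, because joining a clique to a chordal graph and gluing along cliques both preserve chordality.

For the nested copies, define $\Pi_H=\emptyset$ and $\Pi_{C_f}=\Pi_C\cup f^-$ when $C_f$ is attached within $C$. The clique $\Pi_C$ is joined to all of $C$. It is exactly the set of outside neighbors of each non-root vertex of $C$.

From each root there is an *exit path* to $o$. It goes from $s_f$ to a vertex of $f\setminus f^-$, then to the root of the enclosing copy, and so on. The exit path of $C$ avoids $\Pi_C$, and its second vertex is adjacent to all of $\Pi_C$.

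Let $\Lambda(d)=0$ for $d<r^2$, and $\Lambda(d)=d+\Lambda(d')+\Lambda(d'')$ otherwise.

**Lemma 8.** *We have*
$$\frac{Dr^2}{8\log r}\le\Lambda(D)\le Dr^2,\qquad \log p=O\big(r^3+r^2\log(nm)+rK\log m\big).$$

*Proof.* Both $d'$ and $d''$ are at most $(1-1/r)d$, so the recursion has at most $r^2$ levels. Each contributes at most $D$ to $\Lambda(D)$.

With $\eta$ the binary entropy function,
$$d\log d-d'\log d'-d''\log d''=d\,\eta(d''/d)\le d\,\eta(2/r)\le\frac{4d\log r}{r}.$$
Sum this over the recursion defining $\Lambda(D)$. The left side totals at least $D(r-2\log r)\ge Dr/2$, which gives the lower bound.

A chain of nested copies has at most $r^2$ links. At most $r$ of them use long sets, because $d''\le d/2$. Each link chooses one of at most $D$ cliques, and one of at most $nm$ short sets or $m^{K+1}$ long sets. Each gate has at most $Dq$ vertices. This bounds $p$. ∎

**Lemma 9.** *An adversary running in time polynomial in $p$ forces every strategy to make at least $\tau^2\Lambda(D)/2$ queries.*

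*Proof.* For a copy $C$ with root $s$, consider the sequences defined recursively by
$$\sigma(C)=(s)\qquad\text{or}\qquad\sigma(C)=\big(\sigma(C_{f^-}),\ f^-,\ \sigma(C_f),\ f\setminus f^-,\ s\big),$$
where $f$ is a long set in the gate of $C$, and sets are listed in a fixed order. We claim that each is a run from the region with boundary $\Pi_C$ to the region with boundary $\Pi_C\cup\{s\}$.

This is clear for $(s)$. In the second case, by induction, the boundaries after the five parts are
$$\Pi_C\cup\{s_{f^-}\},\quad \Pi_C\cup f^-,\quad \Pi_C\cup f^-\cup\{s_f\},\quad \Pi_C\cup f,\quad \Pi_C\cup\{s\}.$$
Each vertex of $f$ is adjacent to the whole current boundary when its turn comes. Until then it stays in the region, through $s$ and the exit path. Removing all of $f^-$ cuts off $C_{f^-}$, and removing all of $f$ cuts off $C_f$. This proves the claim. It also shows that the answer to $s$ does not depend on $\sigma(C)$, and that the answers on $f$ do not depend on the two inner sequences.

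The adversary for $C$ gives $s$ its fixed answer. It charges any other query to a gate vertex: the queried vertex itself, or any vertex of $g$ if the query lies in $C_g$. It answers $\bot$ as long as some long set avoids all charges, including the current one. If $f$ is such a set, nothing in $f$, $C_f$ or $C_{f^-}$ has been queried. Both forms of $\sigma(C)$ are then possible, so the strategy cannot stop. This lasts for at least $d\tau^2-1$ queries.

When a query would leave no such set, the adversary selects a long $f$ that avoids all previous charges. From this query on, it answers on $f$ as prescribed, uses new adversaries for $C_{f^-}$ and $C_f$, and answers $\bot$ on the other non-root vertices. Summing $d\tau^2-1\ge d\tau^2/2$ over the selected copies with $d\ge r^2$ gives the bound. ∎

**Lemma 10.** *If $\tau\le n/r$, then $\mathrm{OPT}(H)\le5qD$. If $K\ge r$, an always-correct randomized strategy has expected cost at most $5qD$ on every DAG of the class.*

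*Proof.* Here we must handle all runs, not only those of Lemma 9. Fix any run and any copy $C$ with root $s$.

Suppose a gate vertex $z$ is an ancestor. The region $R(z)$ contains the exit path after $s$, so $s\in\partial R(z)$. By Lemma 2(b), $s$ is an ancestor. Also $R(z)$ contains no gate vertex of $C$, since $z$ is adjacent to all of $\Pi_C\cup\{s\}$. Any later ancestor in the gate is therefore removed while $z$ is in the boundary, and is adjacent to $z$. So *the ancestors in the gate lie in one clique*.

Suppose $s_f$ is an ancestor. Then $R(s_f)$ contains $s$ and all vertices of the clique of $f$ outside $f$, and its boundary contains $f$. So *$f$ consists of the first $|f|$ ancestors in its clique*. By induction, the two observations also show that a copy containing an ancestor has an ancestor as its root.

Let $T$ be a cover with $|T|\le n/r$. Explore $C$ as follows.

1. Query $T\times T$ in all $d$ cliques, then the rest of $U\times T$ in all of them, then the rest of the gate. Stop at the first ancestor.
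2. If one is found, query its whole clique. The answers are nested, so they give the order of its ancestors.
3. At most one short and one long set are initial segments of this order. Query their roots, and explore each copy whose root is an ancestor.

Exploring $H$ queries every ancestor other than $Y$, so it determines the run. Step 1 costs at most $dq/r$ if a short set consists of ancestors, and at most $dq/r^2$ if a long set does. So the cost $c(d)$ is zero for $d<r^2$, and otherwise
$$c(d)\le\max\Big\{dq,\ \ \frac{dq}{r}+q+1+c(d'),\ \ \frac{dq}{r^2}+q+2+c(d')+c(d'')\Big\}.$$
We have $d/r+d'\le d$, $\ d'+d''=d$, and $q+2\le3qd/r^2$. Induction gives $c(d)\le qd+4q\Lambda(d)/r^2$. By Lemma 8, $c(D)\le5qD$.

For the second claim, scan the gate in uniformly random order in Step 1. A set of size $a$ is hit after $(dq+1)/(a+1)\le dq/a$ queries in expectation. Short and long sets have sizes $K\ge r$ and $K^2\ge r^2$, so the same recurrence bounds the expected cost. ∎

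**Theorem 2.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time planner has ratio $(\log p)^{2/3-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time planner has constant ratio. Both statements hold on undirected essential graphs under Assumption 1, and also for approximating the number $\mathrm{OPT}(H)$.*

*Proof.* We may assume $\varepsilon<2/3$. Choose $\gamma>0$ with $(3+3\gamma)(2/3-\varepsilon)<2-2\gamma$, and $k\ge18$ with $(k-2)^\gamma\ge2$. By Fact 1, it is NP-hard to distinguish $k$-uniform hypergraphs with relative cover size at most $1/(k-2)$ from those with relative cover size at least $1/2$.

Take such a hypergraph, and let $N$ be the product of its numbers of vertices and edges. Let $t\geq 1$ be least such that $r=(k-2)^t$ satisfies $r^\gamma\ge\log N$. Then $r=(\log N)^{O(1)}$. Apply the construction to the $t$-fold product of the hypergraph, whose parameters satisfy
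$$K=k^t\le r^{1+\gamma},\qquad \log(nm)\le k^t\log N\le r^{1+2\gamma}.$$
By Lemma 8, $\log p=O(r^{3+3\gamma})$, so $H$ can be built in time quasi-polynomial in $N$.

In the first case $\tau\le n/r$, and Lemma 10 gives $\mathrm{OPT}\le5qD$. In the second case $\tau\ge2^{-t}n\ge r^{-\gamma}n$. By Lemmas 8 and 9, the adversary then forces at least
$$\frac{qD\,r^{2-2\gamma}}{16\log r}$$
queries. The quotient of the two bounds is $r^{2-2\gamma}/(80\log r)$, which exceeds $(\log p)^{2/3-\varepsilon}$ for large $N$. So an approximation of OPT distinguishes the cases. A planner does too: run it against the adversary and count its queries. Either procedure takes quasi-polynomial time in $N$.

For the second statement take $t=1$ and $r=k-2$. Then $p$ is polynomial in $N$, and the quotient is at least $r^2/(320\log r)$, which is unbounded in $k$. ∎

**Theorem 3.** *For infinitely many $p$ there is an undirected essential graph on which, under Assumption 1, an always-correct randomized strategy has expected cost*
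$$O\!\left(\frac{\log\log p}{(\log p)^{2/3}}\right)\mathrm{OPT}$$
*on every DAG of the class.*

*Proof.* Use the hypergraph of all $r$-subsets of a $2r$-set. Then $K=r$, $\ \tau>n/2$, and $\log p=O(r^3)$. Lemmas 8 and 9 give $\mathrm{OPT}\ge qDr^2/(64\log r)$. Lemma 10 gives expected cost at most $5qD$. ∎

On these graphs, the optimal average cost under *every* prior is smaller than OPT by this factor. An average-case analysis can therefore substantially understate the budget needed to guarantee identification.

## 6. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the best ratio of a deterministic quasi-polynomial-time planner for response-only interventions on undirected essential graphs has exponent exactly $2/3$ in $\log p$. The lower bound applies to planners for general essential graphs as well. We have not extended the upper bound to essential graphs with directed edges, or to polynomial time. The lower bound does not address approximating the best expected cost of a randomized strategy.
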